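# A Characterization of Collaboration in Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative active learning, each of $k$ agents holds a pool of unlabeled points, and every coalition of agents has an optimal expected label complexity. We ask how these numbers can be related. Cohen and Shao proved that optimal protocols are individually rational by running one protocol and then simulating another, an operation we call *splicing*. We show that this argument is complete. Up to scaling and limits, the workloads available to the coalitions can be any convex, upward closed sets that are closed under splicing. Consequently, label complexities generate an explicit polyhedral cone, and every linear inequality between them has a proof by splicing. As an application, we show that guaranteeing that no agent is hurt by a newcomer multiplies the label complexity by $k/2-\Theta(\log k)$ in the worst case, with or without money.

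## 1 Introduction

In pool-based active learning, a learner recovers the labels of a data set by adaptively querying a few of them. When several agents hold data labeled by the same hypothesis, one agent's queries can spare the others some of theirs. Cohen and Shao (2023) formalized this setting and proved that an optimal protocol is *individually rational* (IR): no agent makes more queries in expectation than she would alone.

Consider now a consortium of hospitals whose membership is still being negotiated. Each possible coalition $T$ has an optimal label complexity $c(T)$ and a set of ways to divide the labeling among its members. Whether a group wants to leave, or a member wants to veto an applicant, depends on how these quantities compare across coalitions. This leads to our question: *which functions $c$, and which divisions of labor, can arise from an active learning problem?*

At first sight, $c$ has little structure.

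**Example 1.1.** Let the target be uniform over $n=2^d$ possibilities, where $d\ge3$. Agent 1 has $n$ points, of which only the one indexed by the target is positive. Agents 2 and 3 each have $d$ points whose labels spell out the target in binary. Then $c(1)\ge n/2>d$, while $c(12)=c(13)=c(123)=d$. Thus $c$ is neither monotone nor submodular.

Nevertheless, every instance satisfies
$$c(123)+c(234)\le c(12)+c(23)+c(34).\tag{1}$$
Indeed, coalition $123$ can run the optimal protocol of $12$ and then simulate that of $23$, paying only for agent 3's queries. Coalition $234$ can run the optimal protocol of $34$ and then simulate that of $23$, paying only for agent 2's queries. Together they pay for each of the three protocols once. We will show that every valid inequality has a proof of this kind.

**Game Theory Interpretation.** The function $c$ is a cooperative cost game, and the possible divisions of labor form a game without transferable utility. We characterize both. This turns worst-case questions about how expected queries can be shared into questions about vectors, in which no hypothesis class appears.

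**Contributions and Organization.** Section 2 describes the model. In Section 3 we prove that, up to scaling and limits, the achievable workloads are constrained only by randomization, redundant queries and splicing. We deduce that the closure of the scaled cost functions is a polyhedral cone, and we describe all of its inequalities. The cone contains every monotone submodular function. For $k\ge4$ it omits some games in which every subgame has a nonnegative core vector.

In Section 4 we apply the characterization to *population monotonicity*, the requirement that no agent's cost rises when others join. We give an IR scheme with this property that loses a factor of at most $(k-\log_2k+3)/2$. We then show that a factor of $k/2-12\ln k$ is unavoidable, even with arbitrary monetary transfers.

**Related Work.** The model and the splicing argument are due to Cohen and Shao (2023), who build on the Bayesian formulation of Dasgupta (2004) and suggest coalitions as a future direction. Incentives to participate in passive learning are studied, among others, by Blum et al. (2021) and Donahue and Kleinberg (2021).

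**Query complexity.** The closest result we know of is by Drucker (2009). He shows that every monotone subadditive function that is positive on nonempty sets is approximately proportional to the worst-case cost of computing subfamilies of some family of Boolean functions. In his model every subfamily may read the whole input. Here a coalition reads only its own pools and costs are averaged. Example 1.1 and inequality (1) show that the two answers are incomparable. We also determine how the cost can be divided.

Our construction borrows Drucker's idea of a key that stays hidden until nearly all of a prescribed amount of work is done. It also uses the cheat sheets of Aaronson et al. (2016), and random functions as extractors for product sources (Chor and Goldreich, 1988).

**Cooperative games.** Market games (Shapley and Shubik, 1969) and flow games (Kalai and Zemel, 1982) are characterized by total balancedness. Sprumont (1990) introduced population monotonic allocation schemes, and Norde and Reijnierse (2002) described the games that have one by linear inequalities. Inequality (1) is a known necessary condition in that setting. Approximate versions are central to cost sharing (Moulin and Shenker, 2001), and our lower bound uses averaging in the style of Immorlica et al. (2008).

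**Information inequalities.** Our question has a classical counterpart with entropy in place of label complexity. There the closed cone is not polyhedral for $k\ge4$ (Matúš, 2007). In this respect label complexity is the simpler of the two measures.

## 2 Preliminaries and Model

An *instance* consists of nonempty finite pools $X_1,\dots,X_k$, which may overlap, a class $\hat H$ of binary labelings of their union, and a prior $\pi$ with full support on $\hat H$. The target labeling is drawn from $\pi$. A *coalition* is a nonempty set $T\subseteq[k]$. We write $X_T=\bigcup_{i\in T}X_i$, and $x(S)=\sum_{i\in S}x_i$ for a vector $x$.

**Protocols.** A protocol for $T$ adaptively asks members of $T$ to query points of their own pools. It may be randomized, and it may stop only when the answers determine all labels of $X_T$. We allow redundant queries, including repeated ones, as long as their expected number is finite. This does not affect optimal label complexities.

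**Definition 1 (Workloads).** The *workload* of a protocol for $T$ is the vector $(Q_i)_{i\in T}$, where $Q_i$ is the expected number of queries made by agent $i$. Let $P_T\subseteq\mathbb R_{\ge0}^T$ be the set of all workloads. The *cost function* of the instance is $c(T)=\min_{x\in P_T}x(T)$.

In the notation of Cohen and Shao, $c(T)=Q^*(\pi,\{X_i\}_{i\in T})$. There are finitely many deterministic protocols without repeated queries, and $P_T$ is the convex hull of their workloads plus $\mathbb R^T_{\ge0}$. Hence $P_T$ is closed, convex and upward closed.

**Splicing.** For $x\in\mathbb R^S$ and $y\in\mathbb R^T$, the *splice* $x\triangleright y\in\mathbb R^{S\cup T}$ equals $x$ on $S$ and $y$ on $T\setminus S$. The operation is associative. In a splice of several vectors, each agent takes her entry from the first vector in which she appears.

**Definition 2 (Splicing system).** A *splicing system* assigns to each coalition $T$ a nonempty, closed, convex and upward closed set $G_T\subseteq\mathbb R^T_{\ge0}$, such that
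$$x\in G_S,\quad y\in G_T\quad\Longrightarrow\quad x\triangleright y\in G_{S\cup T}.$$
Its cost function is $T\mapsto\min_{x\in G_T}x(T)$.

**Lemma 1 (after Cohen and Shao, Theorem 1).** *The sets $(P_T)$ of any instance form a splicing system.*

*Proof.* Run the protocol for $S$ with workload $x$. Then simulate the protocol for $T$ with workload $y$ from its beginning, answering all queries in $X_S$ from memory. The resulting workload is at most $x\triangleright y$ in every coordinate. ∎

## 3 Characterization of Achievable Workloads

We prove the converse of Lemma 1 in Section 3.1 and derive the description of cost functions in Section 3.2. In Section 3.3 we compare these functions with standard classes of games.

### 3.1 Every Splicing System Is Approximately Realizable

Call two families $(G_T)$ and $(G'_T)$ *$\varepsilon$-close* if $G_T+\varepsilon\mathbf 1\subseteq G'_T$ and $G'_T+\varepsilon\mathbf 1\subseteq G_T$ for every $T$.

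**Theorem 1.** *Let $G_T\subseteq\mathbb R^T_{\ge0}$ be nonempty, closed and upward closed for each coalition $T$. Then $(G_T)$ is a splicing system if and only if, for every $\varepsilon>0$, there are an instance and a number $N>0$ such that $(P_T/N)$ is $\varepsilon$-close to $(G_T)$. The instance can be taken to have disjoint pools and a uniform prior.*

Some rescaling is necessary, since no label complexity lies strictly between 0 and 1.

To prove the theorem, we approximate the system by finitely many *plans*, each consisting of a coalition and a workload for it. We must make every plan available without creating shortcuts. The difficulty is that the agents' labels must be correlated for collaboration to help at all. Yet knowing all the labels of some agents must not noticeably reduce what a plan asks of the others.

For each plan, we give each member a number of needle-in-a-haystack searches proportional to her share. A hash of all the plan's needles produces one key per member. Her key is the address of a cell in a large table in her own pool, and that cell describes all of her labels. The keys are short, so revealing them saves little search. They also remain almost uniform until every member's needles are nearly determined.

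We then show that each run of an arbitrary protocol completes a sequence of plans, and that in expectation every agent pays her entry of their splice. The full proof is in Appendix A.

### 3.2 Label Complexities Generate a Polyhedral Cone

Let $\sigma=(T_1,\dots,T_m)$ be a sequence of distinct coalitions. Write $\cup\sigma$ for their union, and $\sigma(i)$ for the first of them that contains $i$.

**Definition 3 (Splicing cone).** A function $c$ on coalitions belongs to $\mathcal C_k$ if there are vectors $x^T\in\mathbb R^T_{\ge0}$, called a *witness*, such that $x^T(T)=c(T)$ for all $T$ and
$$c(\cup\sigma)\le\sum_{i\in\cup\sigma}x_i^{\sigma(i)}\qquad\text{for all }\sigma.\tag{2}$$

**Theorem 2.** *The closure of the set of functions $c/N$, where $c$ is the cost function of a $k$-agent instance and $N>0$, equals $\mathcal C_k$. In particular, it is a rational polyhedral cone.*

Thus, for each $k$, finitely many linear inequalities imply all the others. Duality identifies the valid ones.

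**Corollary 1.** *The inequality $\sum_T\lambda_Tc(T)\ge0$ holds in every $k$-agent instance if and only if there are weights $w_\sigma\ge0$ such that, for every coalition $S$ and every $i\in S$,*
$$\sum_{\sigma:\ \sigma(i)=S}w_\sigma\ \le\ \lambda_S+\sum_{\sigma:\ \cup\sigma=S}w_\sigma .$$

Validity is therefore decided by a finite linear program. For example, (1) is certified by putting weight 1 on each of the sequences $(12,23)$ and $(34,23)$. Both results are proved in Appendix B.

### 3.3 Not Every Totally Balanced Game Arises

We compare $\mathcal C_k$ with two classes. Each asks for vectors $x^T\in\mathbb R^T_{\ge0}$ with $x^T(T)=c(T)$, subject to a condition that replaces (2).

- The class $\mathcal B_k$ requires $x^T(S)\le c(S)$ for $S\subseteq T$. These are the totally balanced games with nonnegative core vectors.
- The class $\mathcal M_k$ requires $x_i^T\le x_i^S$ for $i\in S\subseteq T$. These are the games with a nonnegative population monotonic allocation scheme.

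**Corollary 2.** *We have $\mathcal M_k\subseteq\mathcal C_k\subseteq\mathcal B_k$, and $\mathcal C_k$ contains every monotone submodular function with $c(\emptyset)=0$. The three classes coincide for $k\le3$. The second inclusion is strict for $k\ge4$, and the first is strict for all large $k$.*

The proof is in Appendix C. The strictness of the first inclusion comes from the next section, which shows that the gap is large.

## 4 Construction of Population Monotonic Schemes

Individual rationality compares a collaboration with working alone. It does not stop an existing member from being hurt when the collaboration grows, in which case she would like to keep the newcomer out. We now determine the cost of removing this incentive.

**Definition 4 (Population monotonicity).** A *scheme* specifies a vector $z^T\in\mathbb R^T$ for every coalition $T$. It is

- *population monotonic* (PM) if $z_i^T\le z_i^S$ whenever $i\in S\subseteq T$;
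- *IR* if $z_i^T\le c(\{i\})$ whenever $i\in T$;
- *$\alpha$-efficient* if $c(T)\le z^T(T)\le\alpha\,c(T)$ for all $T$;
- *money-free* if $z^T\in P_T$ for all $T$.

In a money-free scheme, $z_i^T$ is the label complexity of agent $i$. In a general scheme it also includes a payment, and it may be negative. The condition $z^T(T)\ge c(T)$ excludes outside subsidies.

### 4.1 A Scheme Based on Minimum-Norm Workloads

Minimizing the total number of queries may shift work onto an agent for the sake of a tiny overall saving. We minimize the Euclidean norm of the workload instead. For submodular costs, this idea goes back to Fujishige (1980) and Dutta and Ray (1989).

> **Algorithm 1: MinNorm**
>
> 1. **Input:** an instance and the coalition $S$ of participating agents.
> 2. For every $T\supseteq S$, let $y^T$ be the point of $P_T$ with the smallest Euclidean norm.
> 3. For every $i\in S$, set $z_i^S=\max_{T\supseteq S}y_i^T$.
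> 4. Run a protocol with workload $y^S$, adding redundant queries to raise its workload to $z^S$.

**Theorem 3.** *On every instance, MinNorm is money-free, IR, PM and $\frac{k-\log_2k+3}{2}$-efficient.*

The key step is geometric. Let $x$ be an optimal workload for $S$. Splicing forces the restriction of every $y^T$ to $S$ into the ball whose diameter is the segment from $0$ to $x$. The proof is in Appendix D.

### 4.2 Money Does Not Lower the Leading Term

One might hope to do much better by compensating the agents who are hurt. This is not possible.

**Theorem 4.** *If every $k$-agent instance has a PM and $\alpha$-efficient scheme, not necessarily IR or money-free, then $\alpha\ge k/2-12\ln k$.*

By Theorem 2, it suffices to construct a splicing system. Most agents are workers. Each worker can recover the labels of all workers at unit cost, provided that her particular team of helpers is present. When the teams of workers $a$ and $b$ are both present, $a$ and $b$ must pay one unit between them. Monotonicity carries these charges down to the coalitions with a single team, where the average worker then pays about $1/2$. Only $O(\log k)$ helpers are needed in total. The proof is in Appendix E.

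**Corollary 3.** *The worst-case price of population monotonicity is $k/2-\Theta(\log k)$, both with and without money.*

## 5 Discussion

We have shown that the argument behind the individual rationality of optimal protocols accounts for every linear relation between label complexities. We used this to determine the price of population monotonicity, including the order of its second term.

Several questions remain. First, our instances are large and artificial, and natural classes such as halfspaces in a fixed dimension may obey further inequalities. Second, MinNorm is not computationally efficient, and it uses redundant queries. Our lower bound continues to hold when such queries are forbidden, but we have no matching upper bound in that case. Finally, we do not know the smallest $k$ for which $\mathcal M_k\ne\mathcal C_k$.

## References

Aaronson, S., Ben-David, S., and Kothari, R. (2016). Separations in query complexity using cheat sheets. *STOC*.

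Blum, A., Haghtalab, N., Phillips, R. L., and Shao, H. (2021). One for one, or all for all: Equilibria and optimality of collaboration in federated learning. *ICML*.

Chor, B. and Goldreich, O. (1988). Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM Journal on Computing*.

Cohen, L. and Shao, H. (2023). Incentivized collaboration in active learning. arXiv:2311.00260.

Dasgupta, S. (2004). Analysis of a greedy active learning strategy. *NIPS*.

Donahue, K. and Kleinberg, J. (2021). Model-sharing games: Analyzing federated learning under voluntary participation. *AAAI*.

Drucker, A. (2009). Multitask efficiencies in the decision tree model. *CCC*. arXiv:0808.2662.

Dutta, B. and Ray, D. (1989). A concept of egalitarianism under participation constraints. *Econometrica*.

Fujishige, S. (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*.

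Immorlica, N., Mahdian, M., and Mirrokni, V. (2008). Limitations of cross-monotonic cost-sharing schemes. *ACM Transactions on Algorithms*.

Kalai, E. and Zemel, E. (1982). Totally balanced games and games of flow. *Mathematics of Operations Research*.

Matúš, F. (2007). Infinitely many information inequalities. *ISIT*.

Moulin, H. and Shenker, S. (2001). Strategyproof sharing of submodular costs: Budget balance versus efficiency. *Economic Theory*.

Norde, H. and Reijnierse, H. (2002). A dual description of the class of games with a population monotonic allocation scheme. *Games and Economic Behavior*.

Shapley, L. and Shubik, M. (1969). On market games. *Journal of Economic Theory*.

Sprumont, Y. (1990). Population monotonic allocation schemes for cooperative games with transferable utility. *Games and Economic Behavior*.

## A Proof of Theorem 1

A *box* in $[p]^t$ is a product $A_1\times\dots\times A_t$ of subsets of $[p]$. We use a standard fact about random functions.

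**Lemma 2.** *Fix $t\ge1$, $1\le d\le k$ and $0<\eta<1$. For all large $p$ there is a function $F:[p]^t\to[p^2]^d$ such that, for every box $B$ with $|B|\ge p^{2k+2}$ and every $\kappa\in[p^2]^d$,*
$$(1-\eta)|B|p^{-2d}\le|B\cap F^{-1}(\kappa)|\le(1+\eta)|B|p^{-2d}.$$

*Proof.* Choose $F$ uniformly at random. For fixed $B$ and $\kappa$, the count is binomial with mean $|B|p^{-2d}\ge p^2$. By the Chernoff bound, it violates the claim with probability at most $2e^{-\eta^2p^2/3}$. There are at most $2^{pt}p^{2d}$ pairs $(B,\kappa)$, so a union bound suffices for large $p$. ∎

We begin with the "if" direction of the theorem. Let $x\in G_S$ and $y\in G_T$. Closeness and Lemma 1 give $(x\triangleright y)+2\varepsilon\mathbf 1\in G_{S\cup T}$ for every $\varepsilon>0$. Since this set is closed, it contains $x\triangleright y$. The same argument applies to convex combinations.

For the "only if" direction, fix a splicing system $(G_T)$ and $\varepsilon>0$.

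**Plans and parameters.** Let $\delta\le\varepsilon/2$ be the reciprocal of a positive integer. For each $T$, consider the points of $G_T$ whose coordinates are positive multiples of $\delta$. By Dickson's lemma, finitely many of these are minimal in the coordinatewise order. We call the minimal ones *plans*. Plan $r$ has a coalition $S_r$ and a vector $x^r\in G_{S_r}$.

Rounding up shows that for each $x\in G_T$ there is a plan with $S_r=T$ and $x^r\le x+\delta\mathbf 1$. In particular, each agent $i$ has a *solo plan*, whose coalition is $\{i\}$.

Let $\beta$ be the largest entry of any plan, and let $C=2k+3$. Choose a multiple $n$ of $1/\delta$ with $n\ge(C+\beta)/\delta$. For $i\in S_r$, the number $t_{r,i}=nx_i^r$ is then an integer and is at least $C$. Put $t_r=\sum_{i\in S_r}t_{r,i}$ and $\eta=1/(3n)$, so that
$$\rho:=\frac{1+\eta}{1-\eta}\le1+\frac1n.$$
Finally, let $p$ be a sufficiently large integer and let $N=n(p-1)/2$. For each plan, take $F_r:[p]^{t_r}\to[p^2]^{S_r}$ from Lemma 2.

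**The instance.** Hypotheses are indexed by $u=(u_r)_r$ with $u_r\in[p]^{t_r}$, and the prior is uniform. The coordinates of $u$ are called *needles*. Split the needles of $u_r$ into *blocks* $u_{r,i}$ of sizes $t_{r,i}$, one for each $i\in S_r$. Define the *keys* by $(\kappa_{r,i})_{i\in S_r}=F_r(u_r)$.

The *secret* $s_i$ of agent $i$ lists the pairs $(u_{r,i},\kappa_{r,i})$ for all plans containing her. It can be encoded in $L=O(\log p)$ bits, where the implied constant does not depend on $p$.

For each plan $r$ containing $i$, the pool $X_i$ has the following points.

- For each needle of $u_{r,i}$, there is a *haystack* of $p$ points. Its $a$-th point is labeled 1 exactly when the needle equals $a$.
- There is a *table* of $p^2$ cells, each consisting of $L$ points. Cell $\kappa_{r,i}$, the *true cell*, is labeled with the encoding of $s_i$. All other cells are labeled 0.

All these points are distinct. Different values of $u$ give different labelings, and $s_i$ determines the labels of $X_i$.

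**Every plan can be carried out.** The members of $S_r$ scan their haystacks for plan $r$. The principal computes $F_r(u_r)$, and each member reads her true cell. This determines all labels of $X_{S_r}$, and agent $i$ makes at most $t_{r,i}(p+1)/2+L$ queries in expectation. For large $p$, this is at most $N(x_i^r+\delta)$. Hence $G_T+2\delta\mathbf 1\subseteq P_T/N$ for all $T$.

It remains to prove that $P_T/N+\delta\mathbf 1\subseteq G_T$. Since $G_T$ is convex and upward closed, it suffices to consider a deterministic protocol for $T$ without repeated queries. Fix one, with workload $Q$.

**An observer.** We follow the protocol through an observer who receives extra information. The observer keeps a candidate set $A_j$ for each needle $j$, initially $[p]$, and a candidate set $K_{r,i}$ for each key, initially $[p^2]$. All $k$ agents start out *active* and may later *retire*.

When an active agent queries point $a$ of haystack $j$, the set $A_j$ becomes $\{a\}$ or $A_j\setminus\{a\}$, according to the answer. When she queries a point in a table, the observer is told whether its cell is the true one, and updates $K_{r,i}$ in the same way. When agent $i$ retires, the observer is told $s_i$, and all her candidate sets become singletons. Her later queries are ignored. Candidate sets change in no other way.

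Let $W_{r,i}=\sum_j(|A_j|-1)$, where $j$ ranges over the block $u_{r,i}$. The block is *exhausted* if $W_{r,i}<C(p-1)$. Initially no block is exhausted, because $t_{r,i}\ge C$. After each query, the observer applies the following rules in a fixed order until neither applies.

- **(a)** If an active agent has queried a true cell, or has made at least $p^2/2$ table queries, she retires and her solo plan is recorded.
- **(b)** If plan $r$ has an active member and all its blocks are exhausted, its active members retire and $r$ is recorded.

**The posterior.** Consider a moment between queries, after the rules have been applied. The observer's information determines every answer the protocol has received. Each fact he has been told restricts a single needle or a single key, and the candidate sets record all these facts. His posterior is therefore uniform on
$$\prod_r\{u_r\in B_r:\ F_r(u_r)\in K_r\},$$
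where $B_r$ is the box of candidates for $u_r$ and $K_r=\prod_{i\in S_r}K_{r,i}$.

Let $i$ be active and let $r$ be a plan containing her. Since rule (b) does not apply, some block of $r$ is not exhausted. Concavity gives $\log_pw\ge(w-1)/(p-1)$ for $1\le w\le p$, so $|B_r|\ge p^C$. Lemma 2 thus applies to $B_r$, and also to every box obtained from $B_r$ by fixing one needle to one of its candidates.

Sum the estimates of the lemma over the relevant elements of $K_r$ and take ratios. For each needle $j$ of $u_{r,i}$, and all $a$ and $\kappa$, the posterior satisfies
$$\Pr[\text{needle }j=a]\le\frac{\rho}{|A_j|},\qquad\Pr[\kappa_{r,i}=\kappa]\le\frac{\rho}{|K_{r,i}|}\le\frac4{p^2}.\tag{3}$$
The last step uses $|K_{r,i}|\ge p^2/2$, which holds because rule (a) does not apply.

**The recorded plans have union $T$.** An agent outside $T$ makes no queries, so her blocks are not exhausted while she is active. Neither rule can retire her. Hence every recorded plan lies inside $T$.

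Suppose some $i\in T$ is still active when the protocol stops, and let $r$ be her solo plan. Then at least $(1-\eta)p^{C-2}>1$ values of $u_r$ remain possible. They label $X_i$ differently, so the protocol was not allowed to stop. Thus every member of $T$ retires.

Let $g$ be the splice of the recorded plans, in the order of recording. Then $g\in G_T$ on every run, and $\mathbb E[g]\in G_T$ by convexity. An agent retires exactly when the first plan containing her is recorded, so $g_i$ is her entry in the plan that retires her.

**Counting queries.** Fix $i\in T$. Let $q^{\rm hay}$ and $q^{\rm tab}$ be the numbers of haystack queries and table queries she makes while active. Then $\mathbb E[q^{\rm hay}]+\mathbb E[q^{\rm tab}]\le Q_i$. Let $E_a$ and $E_b$ be the events that she retires by rule (a) and by rule (b), respectively.

By (3), she queries a true cell while active with probability at most $4\,\mathbb E[q^{\rm tab}]/p^2$. By Markov's inequality, $\Pr[q^{\rm tab}\ge p^2/2]\le2\,\mathbb E[q^{\rm tab}]/p^2$. For $p\ge3\beta n$, it follows that
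$$\mathbb E[g_i\mathbf 1_{E_a}]\le\frac{6\beta}{p^2}\,\mathbb E[q^{\rm tab}]\le\frac{\mathbb E[q^{\rm tab}]}N.\tag{4}$$

Let $D$ be the total decrease in the sizes $|A_j|$ caused directly by her haystack queries while she is active. A negative answer contributes at most 1, and a positive answer contributes $|A_j|-1$. By (3), each such query contributes at most $1+\rho$ in conditional expectation. The number of queries is bounded, so
$$\mathbb E[D]\le(2+1/n)\,\mathbb E[q^{\rm hay}].$$
Suppose plan $r$ retires her by rule (b). Then her own queries have brought $W_{r,i}$ from $ng_i(p-1)$ to below $C(p-1)$, so $g_i\le C/n+D/(2N)$. Therefore
$$\mathbb E[g_i\mathbf 1_{E_b}]\le\frac Cn+\Big(1+\frac1{2n}\Big)\frac{\mathbb E[q^{\rm hay}]}N.\tag{5}$$

Adding (4) and (5) gives $\mathbb E[g_i]\le C/n+(1+\frac1{2n})Q_i/N$. If $Q_i/N\le\beta$, this implies
$$\mathbb E[g_i]\le\frac{Q_i}N+\frac{C+\beta}n\le\frac{Q_i}N+\delta.$$
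If $Q_i/N>\beta$, the same conclusion follows from $g_i\le\beta$. So $Q/N+\delta\mathbf 1$ dominates $\mathbb E[g]$ and lies in $G_T$. Since $2\delta\le\varepsilon$, the two families are $\varepsilon$-close. ∎

## B Proofs of Theorem 2 and Corollary 1

Take any finite collection of nonnegative vectors indexed by coalitions, with at least one vector for each singleton. Let $G_T$ be the upward closure of the convex hull of all splices of these vectors whose coalitions have union $T$. There are finitely many such splices, since repeating a vector has no effect. The operation $\triangleright$ is associative, monotone and affine in each argument, so $(G_T)$ is a splicing system. We call it the system *generated* by the collection. Its cost at $T$ is the smallest coordinate sum of a splice with union $T$.

*Proof of Theorem 2.* Substituting $c(T)=x^T(T)$ into (2) shows that the witnesses form a rational polyhedral cone. The set $\mathcal C_k$ is its image under a rational linear map. It is therefore a rational polyhedral cone, and in particular it is closed.

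The cost function of any splicing system lies in $\mathcal C_k$, because minimizers $x^T\in G_T$ form a witness. By Lemma 1, the closure in the theorem is contained in $\mathcal C_k$.

Conversely, let $c\in\mathcal C_k$, and consider the system generated by a witness. Its cost function is at most $c$ because $x^T\in G_T$, and at least $c$ by (2). The cost functions of $\varepsilon$-close systems differ by at most $k\varepsilon$. By Theorem 1, $c$ is a limit of scaled cost functions of instances. ∎

*Proof of Corollary 1.* By Theorem 2, the inequality is valid exactly when $\sum_T\lambda_Tx^T(T)\ge0$ for all nonnegative $(x^T)$ satisfying
$$f_\sigma(x):=\sum_{i\in\cup\sigma}x_i^{\sigma(i)}-x^{\cup\sigma}(\cup\sigma)\ge0\qquad\text{for all }\sigma.$$
By Farkas' lemma, this holds exactly when there are $w_\sigma\ge0$ such that the linear form $\sum_T\lambda_Tx^T(T)-\sum_\sigma w_\sigma f_\sigma(x)$ has nonnegative coefficients. Nonnegativity of the coefficient of $x_i^S$ is the stated condition. ∎

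## C Proof of Corollary 2

If $(x^T)$ is population monotonic, then $x_i^{\cup\sigma}\le x_i^{\sigma(i)}$, and summing over $i$ gives (2). Hence $\mathcal M_k\subseteq\mathcal C_k$. For $S\subsetneq T$, condition (2) with $\sigma=(S,T)$ reads $x^T(S)\le c(S)$. Hence $\mathcal C_k\subseteq\mathcal B_k$.

The next two arguments follow Sprumont (1990). If $c$ is monotone and submodular with $c(\emptyset)=0$, then the marginal costs
$$x_i^T=c(T\cap[i])-c(T\cap[i-1])$$
are nonnegative and nonincreasing in $T$, and they sum to $c(T)$. Thus $c\in\mathcal M_k$.

Now let $k\le3$ and $c\in\mathcal B_k$. Keep the vectors of $[k]$ and of the singletons. For each pair $\{i,j\}\ne[k]$, we have
$$x_i^{[k]}+x_j^{[k]}\le c(\{i,j\})\le c(\{i\})+c(\{j\}).$$
Choose $x^{\{i,j\}}$ on the segment from $(x_i^{[k]},x_j^{[k]})$ to $(c(\{i\}),c(\{j\}))$, with coordinate sum $c(\{i,j\})$. The resulting vectors are population monotonic, so $c\in\mathcal M_k$.

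For $k\ge4$, let $c(S)=\max\{|S\cap\{1,3\}|,\,|S\cap\{2,4\}|\}$. Taking $x^T$ to be the indicator vector of the larger intersection shows that $c\in\mathcal B_k$. For this function, (1) would read $4\le3$, so $c\notin\mathcal C_k$.

Finally, if $\mathcal M_k=\mathcal C_k$, then every instance has a PM and 1-efficient scheme. This contradicts Theorem 4 for large $k$. ∎

## D Proof of Theorem 3

Since $z^S\ge y^S$, we have $z^S\in P_S$, so the scheme is money-free. A larger coalition has fewer supersets, so the scheme is PM.

Fix a coalition $S$ of size $s$, and $x\in P_S$ with $x(S)=c(S)$. For $T\supseteq S$, Lemma 1 gives $x\triangleright y^T\in P_T$. Since $y^T$ minimizes the norm over the convex set $P_T$,
$$0\le\langle y^T,\ (x\triangleright y^T)-y^T\rangle=\sum_{i\in S}y_i^T(x_i-y_i^T).$$
Completing the square yields
$$\sum_{i\in S}\Big(y_i^T-\frac{x_i}2\Big)^2\le\frac{\|x\|_2^2}4\le\frac{c(S)^2}4.\tag{6}$$

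Put $e_i=z_i^S-x_i/2$. Each $e_i$ equals $y_i^T-x_i/2$ for one of the $2^{k-s}$ supersets $T$ of $S$. So (6) gives both $e_i\le c(S)/2$ and $\sum_{i\in S}e_i^2\le2^{k-s}c(S)^2/4$. Summing the first bound and applying the Cauchy–Schwarz inequality to the second, we get
$$z^S(S)\le\frac{c(S)}2\Big(1+\min\big\{s,\sqrt{s\,2^{k-s}}\big\}\Big).$$

For $S=\{i\}$, this gives $z_i^{\{i\}}\le c(\{i\})$. Together with PM, it implies IR.

For efficiency, it remains to bound the minimum by $k-\log_2k+2$. If $s$ exceeds this number, then $2^{k-s}<k/4$, and so $\sqrt{s\,2^{k-s}}\le k/2\le k-\log_2k+2$. ∎

## E Proof of Theorem 4

Since $\alpha\ge1$, we may assume that $k/2-12\ln k>1$, which forces $k>100$.

For fixed $\alpha$, the functions $c$ that have a PM and $\alpha$-efficient scheme form a projection of a polyhedral cone, and hence a closed cone. By hypothesis and Theorem 2, this cone contains $\mathcal C_k$. By Appendix B, the cost function of every splicing system therefore has such a scheme.

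**The system.** Let $\ell=\lceil23\ln k\rceil$ and $m=k-\ell-1\ge3$. Split the agents into a set $M$ of $m$ workers, a set $Z$ of $\ell$ helpers, and one outsider.

Choose a team $Z_a\subseteq Z$ for each worker $a$, such that $Z_e\not\subseteq Z_a\cup Z_b$ for all distinct $a,b,e\in M$. Such teams exist, because independent uniformly random subsets fail with probability at most $k^3(7/8)^\ell<1$. For distinct workers $a$ and $b$, define
$$S_a=M\cup Z_a,\qquad T_{ab}=M\cup Z_a\cup Z_b,$$
$$E_{ab}=T_{ab}\setminus\{a,b\},\qquad D_a=[k]\setminus(Z_a\cup\{a\}).$$

Let $c$ be the cost function of the system generated by the following vectors:

- on each singleton, the value 1;
- on each $S_a$, the vector that is 1 at $a$ and 0 elsewhere;
- on each $E_{ab}$ and each $D_a$, the zero vector.

Clearly $c(S_a)\le1$ and $c(E_{ab})=c(D_a)=0$.

We claim that $c(T_{ab})\ge1$. Every $D_e$ contains the outsider. By the choice of teams, the only generators inside $T_{ab}$ are therefore those on singletons, on $S_a$, on $S_b$ and on $E_{ab}$. In any splice with union $T_{ab}$, the first generator containing $a$ or $b$ is thus on $\{a\}$, $\{b\}$, $S_a$ or $S_b$. It charges one unit to $a$ or to $b$, which proves the claim.

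**Averaging.** Let $z$ be a PM and $\alpha$-efficient scheme for $c$. We have $z^{T_{ab}}(T_{ab})\ge1$ and $z^{T_{ab}}(E_{ab})\le z^{E_{ab}}(E_{ab})=0$. Hence
$$z_a^{S_b}+z_b^{S_a}\ge z_a^{T_{ab}}+z_b^{T_{ab}}\ge1.\tag{7}$$
Likewise, $z^{[k]}([k])\ge0$ and $z^{[k]}(D_a)\le z^{D_a}(D_a)=0$. Hence
$$z^{S_a}(Z_a\cup\{a\})\ge z^{[k]}(Z_a\cup\{a\})\ge0.\tag{8}$$
Using efficiency, then (8), and then (7), we obtain
$$\alpha m\ \ge\ \sum_{a\in M}z^{S_a}(S_a)\ \ge\ \sum_{a\in M}\ \sum_{b\in M\setminus\{a\}}z_b^{S_a}\ \ge\ \binom m2.$$
Thus $\alpha\ge(m-1)/2\ge(k-23\ln k-3)/2\ge k/2-12\ln k$. ∎
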